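\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\umax}{u_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Horizons of the mean-field limit in herding]{Herding non-interacting individuals with a few external agents --- Polynomial and polylogarithmic horizons of the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
On a fixed time horizon, the optimal cost of guiding $N$ individuals by a few external agents converges to that of a Vlasov control problem. We ask how fast the horizon may grow with $N$. We use the model of Burger, Pinnau, Roth, Totzeck and Tse in the plane, with desired variance zero, no forces between the individuals, and initial states drawn independently from a bounded, compactly supported density.

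For an explicit analytic repulsion, sufficient friction and an even number of sufficiently fast agents, the two optimal costs stay close on horizons $o(N^{1/16})$ and are a fixed distance apart beyond a larger power of $N$. After an arbitrarily small short-range perturbation of the force, with any prescribed finite number of derivatives, they stay close up to $(\log N)^{2-o(1)}$ and are apart beyond a fixed power of $\log N$. In both cases the density of the continuum stays bounded under every control, while the finite crowd can be gathered at the destination with high probability. Hence no assumption of finite smoothness extends the classical logarithmic horizon beyond a power of $\log N$. We do not determine the optimal exponents.
\end{abstract}
\maketitle

\section{Introduction}
Kinetic equations are a standard substitute for large particle systems in control problems. A typical example is a crowd that reacts to a few external agents, such as sheep avoiding dogs \cite{AP}. Burger, Pinnau, Roth, Totzeck and Tse \cite{BPRTT} took the velocities of the agents as controls and penalized time averages of the spread of the crowd, its distance to a destination and the energy of the agents. Their computations indicate that the particle controls approach the mean-field controls as the number $N$ of individuals grows. The horizon $T$ in these computations is fixed and, as the authors point out, too short for the crowd to arrive. One would like to know on which longer horizons the mean-field problem can be trusted.

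For fixed $T$, convergence was proved by $\Gamma$-convergence in \cite{FS,FPR}; see also \cite{SDL}. A rate for the optimal controls of a first-order model was obtained in \cite{BPTT}. The underlying stability estimates go back to Dobrushin \cite{Do}. They lose a factor $e^{CT}$ and therefore cover $T\le c\log N$. When each particle has its own control, optimal rates at fixed $T$ are known \cite{Mu}, as are bounds uniform in $T$ for linear-quadratic problems \cite{BJ}. In the negative direction, unstable equilibria of an interacting system can destroy the uncontrolled mean-field limit at times of order $\log N$ \cite{HN}. The same time scale was observed numerically for an open-loop control near an unstable equilibrium in \cite{KMP}.

Here we switch off the interaction between the individuals, which the assumptions of \cite{BPRTT} allow. Under any fixed control the individuals are then independent samples of the mean-field solution at all times. Any failure of the limit is thus caused by the optimization. We show that such a failure occurs, and that its time scale depends on whether the force of the agents is analytic. Our example is
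\begin{equation}\label{example}
K_\beta(z)=\frac{z}{1+|z|^2}+\beta\,(1-|z|^2)_+^k\,z,\qquad z\in\R^2,\quad k\ge3,
\end{equation}
with friction $\alpha\ge3$, desired variance zero and an even number of sufficiently fast agents. The optimal costs separate at a horizon $N^{\Theta(1)}$ if $\beta=0$, and at a horizon $(\log N)^{\Theta(1)}$ for every small $\beta>0$. The first statement rests on an error bound $C(1+T)^8N^{-1/2}$, valid in the non-interacting model for every force that is bounded and holomorphic in a strip. We know of no earlier result that separates analytic from finitely smooth forces in this way.

The fast strategy works as follows. The force \eqref{example} is not smooth on a circle around each agent. When this circle sweeps through the crowd, it meets the individuals at different instants. In bounded time the agents can therefore give each individual its own prescribed displacement of size $N^{-C}$. They then stir the crowd from a distance, and $O(\log N)$ stirring steps amplify these displacements. A suitable choice of displacements puts every individual near the stable manifold of a saddle, which carries the crowd to the destination.

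Several ideas are borrowed. Using the granularity of a sample to get around a volume constraint is the principle of stochastic cooling \cite{vdM}. Amplifying small corrections by chaos is the targeting method of \cite{SOGY}. We stir with Pierrehumbert's random shears \cite{Pi,BCG} and estimate negative moments of distances as in \cite{BS}. In first-order herding models, obstructions based on the divergence of the force and the imitation of a measure by a fast agent appear in \cite{BZ,CP,BMN}. The analytic estimate combines the entropy bounds of \cite{KT} with the layer-by-layer covering of neural networks \cite{AB}. For the steering of finite ensembles by a common control see \cite{AS}, and \cite{RZ}, where the number of switches is of order $N$.

Section~\ref{sec:model} contains the model and the results. The mean-field cost is bounded from below in Section~\ref{sec:mf}, and the convergence estimates are proved in Section~\ref{sec:conv}. Section~\ref{sec:man} constructs the maneuvers of the agents, which Section~\ref{sec:gather} combines into strategies. Section~\ref{sec:concl} lists what remains open.

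\section{The Microscopic and Mean-Field Control Problems}\label{sec:model}
\subsection{The State Systems}
Let $K(z)=-\nabla\Phi_2(z)=g(|z|)z/|z|$ be the force that an agent exerts on an individual at relative position $z\in\R^2$, and let $\alpha>0$. The system of \cite{BPRTT} with $D=2$ and $\Phi_1=0$ is
\begin{equation}\label{ode}
\dot x_i=v_i,\qquad \dot v_i=F(t,x_i)-\alpha v_i,\qquad F(t,x)=\frac1M\sum_{m=1}^MK(x-d_m(t)),\qquad \dot d_m=u_m .
\end{equation}
The initial positions of the agents are given. A control $u$ is admissible if it is measurable and $|u_m|\le\umax$ for all $m$. The mean-field equation is
\[
\partial_tf+v\cdot\nabla_xf+\nabla_v\cdot\big((F-\alpha v)f\big)=0 .
\]
Throughout, $f_0$ is a bounded probability density with compact support in $\R^4$. The initial states of the $N\ge2$ individuals are independent with law $\mu_0=f_0\dd x\dd v$, and $\Ex$ denotes expectation. We write $\mu_t^N$ for the empirical measure, and $\rho^N_t$, $\rho_t$ for the spatial marginals of $\mu_t^N$, $f_t$.

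\subsection{The Cost Functionals}
Let $\mathbb E(\rho)$ and $\mathbb V(\rho)$ be the center of mass and the variance of $\rho$. With the destination at the origin and desired variance zero, the microscopic cost of \cite{BPRTT} is
\[
J_N(u;T)=\frac1T\int_0^T\frac{\sigma_1}4\mathbb V(\rho^N_t)^2+\frac{\sigma_2}2|\mathbb E(\rho_t^N)|^2+\frac{\sigma_3}{2M}|u(t)|^2\dd t,\qquad\sigma_1,\sigma_2,\sigma_3>0 .
\]
Replacing $\rho_t^N$ by $\rho_t$ gives $J_\infty(u;T)$. The infima over admissible controls are $J_N^*(T)$ and $J^*_\infty(T)$. The first is taken for the given sample and is therefore random. We have
\[
|J_N^*(T)-J_\infty^*(T)|\le\mathcal D_N(T):=\sup_u|J_N(u;T)-J_\infty(u;T)| .
\]

\subsection{Assumptions and Results}
Let $K_\infty(z)=z/|z|^2$, and let $|\cdot|$ be the Frobenius norm on matrices. We use the following assumptions on the radial force $K$.
\begin{itemize}
\item[\textbf{(A)}] $K\in C^2$, and $K$, $DK$, $D^2K$ are bounded.
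\item[\textbf{(B)}] $\dv K\ge5\alpha^{-2}|DK|^2$ on $\R^2$.
\item[\textbf{(C)}] $|D^j(K-K_\infty)(z)|\le C|z|^{-2-j}$ for $|z|\ge1$ and $j=0,1,2$.
\end{itemize}
Since $\dv K=(rg)'/r$, assumption (B) implies $g\ge0$, so the force is purely repulsive. We compare two kinds of regularity.
\begin{itemize}
\item[\textbf{(H)}] $K$ has a bounded holomorphic extension to $\{z\in\mathbb C^2:|\operatorname{Im}z|<b\}$ for some $b>0$.
\item[\textbf{(S)}] There are $\bar r>0$ and an integer $k\ge3$ such that $K\in C^{k-1}$, the restrictions of $K$ to $\{|z|\le\bar r\}$ and $\{|z|\ge\bar r\}$ are smooth, and $g^{(k)}$ has a nonzero jump at $\bar r$.
\end{itemize}
Constants $c,C>0$ never depend on $N$ or $T$.

\begin{thm}\label{thm:conv}
Assume (A), and let $M$ and $\umax$ be arbitrary.
\begin{enumerate}
\item[(a)] If (B) holds and $\gamma<2$, then $\sup_{T\le(\log N)^\gamma}\Ex\,\mathcal D_N(T)\to0$ as $N\to\infty$.
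\item[(b)] If (H) holds, then $\Ex\,\mathcal D_N(T)\le C(1+T)^8N^{-1/2}$ for all $T>0$, with $C$ independent of $M$ and $\umax$.
\end{enumerate}
\end{thm}

Put $\rho_*=e^{1/4}\int\|f_0(\cdot,v)\|_\infty\dd v$ and $c_0=\sigma_1/(4\pi\rho_*)^2$.

\begin{thm}\label{thm:gap}
Assume (A) and (B).
\begin{enumerate}
\item[(a)] For all $M$, $\umax$, $T$ and every control $u$ that does not depend on the sample,
\[
J_\infty(u;T)\ge c_0,\qquad \Ex J_N(u;T)\ge(1-1/N)^2c_0 .
\]
\end{enumerate}
Assume in addition that (C) holds, that $M$ is even, and that $\umax\ge u_0$, where $u_0$ depends on $K$, $\alpha$, $f_0$ and the initial positions of the agents. There is an absolute exponent $p$ such that the following holds with probability at least $1-CN^{-2}$.
\begin{enumerate}
\item[(b)] $J_N^*(T)\le CN^p/T$ for all $T>0$.
\item[(c)] If (S) holds, then $J_N^*(T)\le C(\log N)^p/T$ for all $T>0$.
\end{enumerate}
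\end{thm}

We define the horizon of the mean-field limit as
\[
T_N=\inf\big\{T\ge1:\ \Ex|J_N^*(T)-J_\infty^*(T)|\ge c_0/2\big\}.
\]

\begin{cor}\label{cor}
Let $K=K_\beta$ be given by \eqref{example}, let $\alpha\ge3$, let $M$ be even and $\umax\ge u_0$. There is $\beta_0=\beta_0(k)>0$ such that, as $N\to\infty$,
\begin{align*}
cN^{1/16}\le T_N&\le CN^p&&\text{if }\beta=0,\\
(\log N)^{2-o(1)}\le T_N&\le C(\log N)^p&&\text{if }0<\beta\le\beta_0 .
\end{align*}
\end{cor}
\begin{proof}
Assumptions (A) and (C) are clear, (H) holds for $\beta=0$ with $b=1/2$, and (S) holds for $\beta>0$. At $|z|=r$ the eigenvalues of $DK_0$ are $(1+r^2)^{-1}$ and $(1-r^2)(1+r^2)^{-2}$. Hence $|DK_0|^2\le2(1+r^2)^{-2}=\dv K_0$. So (B) holds for $K_0$, with a positive margin on the unit disc, and persists for small $\beta$. Theorem~\ref{thm:conv} gives the lower bounds and Theorem~\ref{thm:gap} the upper bounds.
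\end{proof}

\begin{rem}
In the situation of Theorem~\ref{thm:gap}(c), let $T/(\log N)^p\to\infty$. Then $J_N^*(T)\to0$ in probability, whereas any mean-field optimal control has expected cost at least $c_0/4$ in the particle system. The exponent $p$ does not depend on the order $k$ of smoothness.
\end{rem}

\subsection{Remarks on the Trajectories}
As $K$ is bounded, there are $r_0,v_*\ge1$ such that every trajectory starting in $\operatorname{supp}f_0$ satisfies, under every control,
\begin{equation}\label{apriori}
|v(t)|\le v_*,\qquad|x(t)|\le r_t:=r_0+v_*t .
\end{equation}
The point $Y=x+v/\alpha$ obeys $\dot Y=F(t,x)/\alpha$. The symbol $\Delta$ always denotes the difference of a quantity between two trajectories under the same control. With $\Sigma=|\Delta Y|+|\Delta v|$ we have
\begin{equation}\label{sigma}
|\Delta x|\le C\Sigma,\qquad\dot\Sigma\le C|\Delta F| .
\end{equation}

\section{A Density Bound in the Mean-Field Setting}\label{sec:mf}
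Friction contracts phase volume, so Liouville's theorem does not prevent concentration. Under (B), however, areas in position space shrink at most by a fixed factor.

\begin{prop}\label{prop:area}
Assume (A) and (B). Under any control, along any trajectory, the matrices $X(t)=\partial x(t)/\partial x(0)$ and $A(t)=DF(t,x(t))$ satisfy
\begin{equation}\label{det}
\det X(t)\ge\exp\Big(-\frac14+\alpha^{-3}\int_0^t|A|^2\Big).
\end{equation}
For fixed $v(0)$ the map $x(0)\mapsto x(t)$ is a diffeomorphism of $\R^2$, and $\rho_t\le\rho_*$ for all $t$.
\end{prop}
\begin{proof}
We have $\ddot X+\alpha\dot X=AX$, $X(0)=I$ and $\dot X(0)=0$. The symmetric matrix $\hat A=A/\alpha^2$ satisfies $\tr\hat A\ge5|\hat A|^2$, because this inequality is preserved by averaging. Its eigenvalues therefore obey $\sum_j(a_j-\frac1{10})^2\le\frac2{100}$, and so $|a_j|<\frac14$.

While $X$ is invertible, put $Q=\alpha^{-1}\dot XX^{-1}$. With a prime denoting $\alpha^{-1}\mathrm d/\mathrm dt$,
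\[
Q'=\hat A-Q-Q^2,\qquad Q(0)=0,\qquad(\log\det X)'=\tr Q .
\]
In particular $Q$ is symmetric. For a unit eigenvector $e$ of $Q$, the number $e\cdot Q'e$ is positive if the eigenvalue is $-\frac12$ and negative if it is $\frac12$. The spectrum of $Q$ thus stays in $(-\frac12,\frac12)$, and $X$ stays invertible. It follows that
\[
(|Q|^2)'\le2|\hat A||Q|-|Q|^2\le2|\hat A|^2-\tfrac12|Q|^2 .
\]
Consequently
\[
\big(\log\det X+\tr Q-2|Q|^2\big)'\ge\tr\hat A-4|\hat A|^2\ge|\hat A|^2 .
\]
Since $\tr Q-2|Q|^2\le\frac14$, this proves \eqref{det}.

For fixed $v(0)$, the map $x(0)\mapsto x(t)$ is a local diffeomorphism at bounded distance from the identity. It is proper, hence a diffeomorphism. It maps $f_0(\cdot,v)$ to a density bounded by $e^{1/4}\|f_0(\cdot,v)\|_\infty$, and we integrate over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Among probability densities bounded by $\rho_*$, the uniform density on a disc of area $1/\rho_*$ has the least variance. Hence $\mathbb V(\rho_t)\ge1/(2\pi\rho_*)$ and $J_\infty\ge c_0$. If $u$ does not depend on the sample, then $\Ex\,\mathbb V(\rho_t^N)=(1-1/N)\mathbb V(\rho_t)$, and Jensen's inequality gives the second bound.
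\end{proof}

\section{Convergence on Growing Horizons}\label{sec:conv}
Let $h$ range over the three functions $x\cdot e_1/r_T$, $x\cdot e_2/r_T$ and $|x|^2/r_T^2$. On $\{|x|\le r_T\}$ they are bounded by $1$ and $2$-Lipschitz. The control terms of $J_N$ and $J_\infty$ cancel, so \eqref{apriori} gives
\begin{equation}\label{reduce}
\mathcal D_N(T)\le Cr_T^4\sup_{u,\ t\le T,\ h}\Big|\int h\dd(\rho_t^N-\rho_t)\Big| .
\end{equation}

\subsection{Forces Satisfying (B)}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)]
Fix $u$ and $\theta\ge1$. Changing variables for each $v(0)$ and using \eqref{apriori}, we find $\int\det X(T)\dd\mu_0\le Cr_T^2$. By \eqref{det} and Markov's inequality, $\int_0^T|A|^2\le\alpha^3\theta$ outside a set of initial states of $\mu_0$-measure at most $Cr_T^2e^{-\theta}$. Outside this set, $\int_0^T|A|\le C\sqrt{\theta T}$.

Compare such a trajectory with any other one. By \eqref{sigma} and (A) we have $\dot\Sigma\le C(|A|+\Sigma)\Sigma$. Thus $\Sigma(t)\le Ce^{C\sqrt{\theta T}}\Sigma(0)$ until $\Sigma$ reaches $1/r_T$. Whether or not it does so,
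\[
\min\{1,|\Delta x(t)|\}\le Cr_Te^{C\sqrt{\theta T}}\Sigma(0),\qquad t\le T .
\]
Integrating against an optimal coupling of $\mu_0$ and $\mu_0^N$ and using \eqref{reduce}, we obtain
\[
\mathcal D_N(T)\le C(1+T)^6\big(e^{-\theta}+e^{C\sqrt{\theta T}}\,W_1(\mu_0^N,\mu_0)\big).
\]
For a compactly supported law on $\R^4$, the Wasserstein distance satisfies $\Ex W_1(\mu_0^N,\mu_0)\le CN^{-1/4}$ \cite[Theorem~1]{FG}. Take $\theta=20\log\log N$. For $T\le(\log N)^\gamma$ we have $\sqrt{\theta T}=o(\log N)$, and both terms tend to zero.
\end{proof}

\subsection{Analytic Forces}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(b)]
Let $\mathcal M$ be the set of flow maps of one individual over time intervals of length at most $1$, for all numbers and all motions of the agents. These maps are uniformly Lipschitz on $\R^4$. Let $\mathcal B=\{|x|\le r_T,\ |v|\le v_*\}$. By (H), Cauchy's estimate and Gronwall's lemma, there is $b'>0$ such that each map in $\mathcal M$ is holomorphic and bounded by $Cr_T$ on the polydisc of radius $b'$ around any point of $\mathcal B$.

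Cover $\mathcal B$ by $Cr_T^2$ cubes of side $b'$ with centers in $\mathcal B$, and let $0<\eta<1$. On each cube, the Taylor polynomial of degree $C\log(2r_T/\eta)$ has error at most $\eta/4$. It has at most $C\log^4(2r_T/\eta)$ coefficients. Rounding each to one of $(2r_T/\eta)^C$ values adds an error of at most $\eta/4$. So $\mathcal M$ contains an $\eta$-net, in the supremum norm on $\mathcal B$, whose cardinality has logarithm at most $Cr_T^2\log^5(2r_T/\eta)$.

The flow up to a time $t\le T$ is a composition of $\lceil T\rceil$ maps in $\mathcal M$, and trajectories from $\operatorname{supp}f_0$ stay in $\mathcal B$. Replacing every factor by an element of the net changes the composition on $\operatorname{supp}f_0$ by at most $e^{C(1+T)}\eta$. Let $\mathcal H$ be the class of all functions $(x(0),v(0))\mapsto h(x(t))$ on $\operatorname{supp}f_0$ that occur in \eqref{reduce}. Its covering numbers in the supremum norm therefore satisfy
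\[
\log\mathcal N(\varepsilon)\le C(1+T)^3\big(1+T+\log(1/\varepsilon)\big)^5,\qquad0<\varepsilon<1 .
\]
Dudley's bound for classes of functions bounded by $1$ \cite[Theorem~2.14.1]{VW} gives
\[
\Ex\sup_{\varphi\in\mathcal H}\Big|\int\varphi\dd(\mu_0^N-\mu_0)\Big|\le\frac C{\sqrt N}\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\dd\varepsilon\le\frac{C(1+T)^4}{\sqrt N}.
\]
Insert this in \eqref{reduce}.
\end{proof}

\section{Maneuvers of the External Agents}\label{sec:man}
From now on (A), (B) and (C) hold and $M$ is even. Constants may depend on all fixed data, including $\umax$.

\subsection{Addressing All Individuals in Bounded Time}
Assumption (S) is used only in the following lemma.

\begin{lem}\label{lem:address}
Assume (S), and let $\umax$ be sufficiently large. There is $t_0\in[1,2]$, independent of $N$, such that with probability at least $1-CN^{-2}$ there are balls $B_1,\dots,B_N\subset\R^4$ of radius $cN^{-8k}$ with the following property. For every choice of $z_i\in B_i$, some admissible control gives $(x_i,v_i)(t_0)=z_i$ for all $i$ and $d_m(t_0)=0$ for all $m$.
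\end{lem}
\begin{proof}
We may assume that $N$ is large. The agents meet at the origin at time $1$ and then follow a common path $d$.

\emph{Step 1: a reference path.} Until time $2$ all individuals lie in a fixed square. Enlarge it by $2\bar r$ on each side and draw horizontal segments across it at spacing $\bar r/10$. Fix a closed polygon through the origin that contains these segments. A \emph{scan} runs through this polygon at constant speed in time $\eta$. Let $t_0=1+\tau$. The reference path consists of a scan on $[1,1+\eta]$, a rest, and a scan on $[t_0-\eta,t_0]$. We will choose $\tau$ small and then $\eta$ small.

For each individual and each scan, select the lowest segment whose vertical distance from the individual at the start of the scan lies in $[0.4\bar r,0.6\bar r]$. The individual moves by at most $v_*\eta$ during the scan. For small $\eta$ it therefore crosses the circle $|x-d(t)|=\bar r$ exactly twice while the agents run along this segment. The radial speeds at these crossings are bounded away from zero, and the determinant of the two unit normals has modulus at least $1/2$. This gives times $t_{i1}<\dots<t_{i4}$ and unit normals $\omega_{i1},\dots,\omega_{i4}$, which are measurable functions of the $i$-th initial state. The four times are separated from each other and from the corners of the path by a constant.

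Let $\Psi_i(t)$ be the derivative of the flow from $t$ to $t_0$ along the $i$-th trajectory. As $DK$ is bounded,
\[
\Psi_i(t_{il})\binom0{\omega_{il}}=\binom{\tau\omega_{il}+O(\tau^2+\eta)}{O(1)}\quad(l=1,2),\qquad
\Psi_i(t_{il})\binom0{\omega_{il}}=\binom0{\omega_{il}}+O(\eta)\quad(l=3,4),
\]
with constants independent of $\tau$ and $\eta$. Fix $\tau$ and then $\eta$ so small that the determinant of these four vectors is bounded away from zero. We require $\umax$ to exceed the speed of the reference motion by $1$.

\emph{Step 2: the crossings are isolated.} Let $h=N^{-4}$. If an individual $j\ne i$ meets the circle during $[t_{il}-2h,t_{il}+2h]$, then $x_j(t_{il})$ lies in an annulus of area at most $Ch$ around $d(t_{il})$. The reference path is deterministic. By independence and Proposition~\ref{prop:area}, this event has probability at most $Ch$. With probability at least $1-CN^{-2}$ it occurs for no triple $(i,j,l)$, which we assume from now on. In particular, the windows $[t_{il}-h,t_{il}+h]$ are disjoint.

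\emph{Step 3: perturbation of the path.} Since $t_+^{k-1}$ is not a polynomial on $(-1,1)$, there is $\psi\in C_c^\infty(-1,1)$ with
\[
\int t^j\psi\dd t=0\quad(0\le j<k),\qquad\int t_+^{k-1}\psi\dd t=(k-1)!\,.
\]
For $\mathbf c=(c_{il})\in\R^{4N}$, add $\sum_{i,l}c_{il}\,\omega_{il}\,\psi((t-t_{il})/h)$ to $d$. Let $\mathcal E(\mathbf c)\in\R^{4N}$ be the resulting states at time $t_0$. We use maximum norms on $\R^{4N}$. The windows are disjoint, so the perturbation has supremum norm at most $C|\mathbf c|_\infty$. By (A), $D\mathcal E$ is therefore Lipschitz with a constant independent of $N$. Moreover,
\[
\frac{\partial\mathcal E_j}{\partial c_{il}}(0)=\int\Gamma_j(t)\,\omega_{il}\,\psi\Big(\frac{t-t_{il}}h\Big)\dd t,\qquad\Gamma_j(t)=-\Psi_j(t)\binom0{DK(x_j(t)-d(t))}.
\]

If $j\ne i$, then $\Gamma_j$ has a bounded $k$-th derivative on the window, and the integral is $O(h^{k+1})$. For $j=i$, write $x_i-d=r\omega$ with $|\omega|=1$, so that
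\[
DK=g'(r)\,\omega\omega^{\mathsf T}+\frac{g(r)}r(I-\omega\omega^{\mathsf T}).
\]
On the window, $\Psi_i\in C^{k-1}$ and $\Gamma_i\in C^{k-2}$, and the $k$-th derivative of $\Gamma_i$ is bounded on each side of $t_{il}$. At $t_{il}$, the vector $\Gamma_i^{(k-1)}\omega_{il}$ jumps by
\[
b_{il}=\pm[g^{(k)}]\,\dot r(t_{il})^{k-1}\,\Psi_i(t_{il})\binom0{\omega_{il}},
\]
where $[g^{(k)}]$ is the jump in (S). By Taylor's formula the integral equals $h^kb_{il}+O(h^{k+1})$.

Thus $h^{-k}D\mathcal E(0)$ differs by $O(Nh)$ in operator norm from a block diagonal matrix. By Step~1, the inverse of that matrix is bounded. Hence $\|D\mathcal E(0)^{-1}\|\le Ch^{-k}$. The contraction principle shows that the image of a ball $\{|\mathbf c|_\infty\le ch^k\}$ contains a ball of radius $c'h^{2k}$ around $\mathcal E(0)$. For these $\mathbf c$ the speed changes by $O(h^{k-1})$, so the controls are admissible.
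\end{proof}

\subsection{Retreat to a Large Distance}
The remaining maneuvers take place far from the crowd. Let $\Lambda$ be a sufficiently large integer, on which no constant depends, and put
\[
L=\Lambda^{18},\qquad R=L^{16},\qquad y=\frac YR,\qquad w=\frac v{\alpha R},\qquad s=\frac t{\alpha R^2}.
\]
Then $x/R=y-w$. With $K_R(z)=RK(Rz)$ and a prime now denoting $\mathrm d/\mathrm ds$,
\begin{equation}\label{scaled}
y'=F_R(s,y-w),\qquad w'=F_R(s,y-w)-\alpha^2R^2w,\qquad F_R=\frac1M\sum_mK_R\Big(\cdot-\frac{d_m}R\Big).
\end{equation}
In these variables the agents have maximal speed $\alpha R\umax$. By (C), $K_R-K_\infty=O(1/R)$ in $C^2(\{|z|\ge1\})$. Subscripts on $y$ and $w$ denote coordinates. We call a set of states \emph{settled} if $|w|\le1/R$ for each of its elements and $|\Delta w|\le|\Delta y|/R$ for each pair.

\begin{lem}\label{lem:retreat}
Let $\umax\ge2v_*$. Suppose that the agents leave the origin at a time $t_0\le2$ and run together along a fixed ray at full speed, reaching $|d_m|=LR$ at time $t_2$. There is $t_1\ge t_0$, independent of $\Lambda$, with the following property. All trajectories obeying \eqref{apriori} have $|y|\le1$ and $|w|\le1/R$ at time $t_2$, and any two satisfy
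\[
|\Delta Y(t_2)-\Delta Y(t_1)|\le\tfrac12\Sigma(t_1),\qquad|\Delta v(t_2)|\le CR^{-2}\Sigma(t_1).
\]
\end{lem}
\begin{proof}
For large $t$, the agents are at distance at least $v_*t/2$ from the disc $\{|x|\le r_t\}$. On this disc (C) gives $|F|\le C/t$ and $|DF|\le C/t^2$. Duhamel's formula yields $|v|\le C/t$, hence $|x|\le C\log t$. Since $t_2$ is comparable to $LR$, the bounds on $y$ and $w$ follow.

Further, $|\Delta F|\le Ct^{-2}\Sigma$. For large $t_1$, \eqref{sigma} implies $\Sigma\le2\Sigma(t_1)$ on $[t_1,t_2]$, and integration of $\Delta\dot Y=\Delta F/\alpha$ gives the first inequality. Duhamel's formula gives $|\Delta v(t)|\le Ct^{-2}\Sigma(t_1)$.
\end{proof}

\subsection{Shears}
Let $S_\phi(y)=(y_1,y_2+\phi(y_1))$. The agents produce this map in three stages. They squeeze the plane into a thin horizontal band, push the band vertically, and undo the squeeze.

\begin{lem}\label{lem:shear}
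Let $|\phi|\le5$ and $\|\phi\|_{C^4(\R)}\le\Lambda$. Prescribe initial and final positions of the agents on the circle $|d|=LR$. There is an admissible motion between them, lasting at most $R^3$ in the time $t$, that maps every settled subset of $\{|y|\le3\}$ to a settled set. On such a subset the final values $y^+$ satisfy
\begin{equation}\label{shear}
|y^+-S_\phi(y)|\le\frac1\Lambda,\qquad|\Delta y^+-\Delta S_\phi(y)|\le\frac{|\Delta y|}\Lambda .
\end{equation}
The final state depends continuously on $\phi$ and on the initial state.
\end{lem}
\begin{proof}
We work in the variables of \eqref{scaled}. Put $\kappa=\Lambda^6$, so that $L=\kappa^3$, and let
\[
H_\vartheta=\operatorname{diag}(\kappa^\vartheta,\kappa^{-\vartheta}),\qquad B=\{|\zeta|\le4\},\qquad\Omega=[-5\kappa,5\kappa]\times[-10,10].
\]

\emph{Step 1: an averaged motion.} In each stage, $\vartheta\in[0,1]$ is the fraction of the stage that has elapsed. The intended deformation $\Theta$ in the three stages is
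\[
H_\vartheta,\qquad H_1\circ S_{\vartheta\phi},\qquad H_{1-\vartheta}\circ S_\phi .
\]
It joins the identity to $S_\phi$ and maps $B$ into $[-4\kappa,4\kappa]\times[-9,9]$. Both $|D\Theta|$ and $\|(D\Theta)^{-1}\|_{C^1}$ are at most $C\kappa\Lambda$.

We describe the time that the agents spend at each place by three positive measures. Let $\nu_1$ have mass $\frac12L^2\log\kappa$ at each of $\pm Le_2$, and let $\nu_3$ have the same mass at each of $\pm Le_1$. Fix a smooth $0\le\chi\le1$ that is supported in $[-5,5]$ and equals $1$ on $[-4,4]$. Put $\phi_+=(5+\phi)\chi$ and $\phi_-=5\chi$. Let $\nu_2$ have density $(\pi\kappa)^{-1}\phi_\pm(r/\kappa)\dd r$ on the lines $\{(r,\mp11):r\in\R\}$. Its mass $|\nu_2|$ lies between $10$ and $50$. We claim that in stage $j$ the field
\begin{equation}\label{E}
E=(D\Theta)^{-1}\big[(K_\infty*\nu_j)\circ\Theta-\partial_\vartheta\Theta\big]\quad\text{satisfies}\quad\|E\|_{C^1(B)}\le C\Lambda^{-3}.
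\end{equation}
Note that pulling a field back by $H_\vartheta$ multiplies its $C^1$ norm by at most $\kappa^2$, and pulling it back by $S_{\vartheta\phi}$ multiplies it by at most $C\Lambda^2$.

In complex notation $K_\infty(z)=1/\bar z$, so
\[
K_\infty*\nu_1=\log\kappa\,\frac{\bar z}{1+\bar z^2/L^2},\qquad K_\infty*\nu_3=-\log\kappa\,\frac{\bar z}{1-\bar z^2/L^2}.
\]
These fields differ from the generators $\pm\bar z\log\kappa$ of stages $1$ and $3$ by at most $C\kappa^3L^{-2}\log\kappa$ in $C^1(\Omega)$. In these stages, $\|E\|_{C^1}\le C\Lambda^2\kappa^{-1}\log\kappa\le C\Lambda^{-3}$.

For stage $2$, let $P_h(r)=\frac1\pi\frac h{r^2+h^2}$ and $\tilde P_h(r)=\frac1\pi\frac r{r^2+h^2}$, and put $h_\pm=(11\pm\xi_2/\kappa)/\kappa$. A change of variables gives
\[
H_1^{-1}(K_\infty*\nu_2)(H_1\xi)=\Big(\kappa^{-2}\big(\tilde P_{h_+}*\phi_++\tilde P_{h_-}*\phi_-\big),\ P_{h_+}*\phi_+-P_{h_-}*\phi_-\Big)(\xi_1).
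\]
The Fourier multipliers of $P_h$ and $\tilde P_h$ are $e^{-h|\omega|}$ and $-i\operatorname{sgn}(\omega)e^{-h|\omega|}$, and $\int(1+\omega^2)|\hat\phi_\pm|\dd\omega\le C\Lambda$. So this field differs from $(0,\phi(\xi_1))$ by at most $C\Lambda/\kappa$ in $C^1([-4,4]\times[-9,9])$. Pulling back by $S_{\vartheta\phi}$ completes the proof of \eqref{E}.

Let stage $j$ last for the time $|\nu_j|$, and put $\bar F=K_\infty*\nu_j/|\nu_j|$ during it. The total time $s_*$ is at most $L^3$, and $\alpha R^2L^3\le R^3$.

\emph{Step 2: the actual motion.} The agents stay on the union of the circle of radius $L$ and its two chords at heights $\pm11$. This set has distance $1$ from $\Omega$, so $F_R$ and $\bar F$ are bounded in $C^2(\Omega)$. Make $\nu_2$ atomic by cutting the chords into fixed pieces of length at most $1/R$ and moving the mass of each piece to an endpoint.

Divide each stage into $L^8$ equal periods. In each period, every agent tours the circle and both chords at full speed and ends at its prescribed final position. This takes time at most $CL/R$, which is less than a period. The agent spends the rest of the period pausing at the atoms on its way, for times proportional to their masses. These times depend continuously on $\phi$, which proves the last assertion of the lemma.

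Over a period of stage $j$, the integral of $F_R-\bar F$ has $C^2(\Omega)$ norm at most $C(L+|\nu_j|L^{-8})/R$. Summing over the periods and adding an incomplete one, we find
\begin{equation}\label{G}
\|G(s,\cdot)\|_{C^2(\Omega)}\le C\Big(\frac{L^9}R+\frac{s_*}R+\frac{s_*}{L^8}\Big)\le CL^{-5},\qquad G(s,\cdot):=\int_0^s(F_R-\bar F).
\end{equation}

\emph{Step 3: comparison.} Put $\tilde y=y-G(s,y)$ and $\zeta=\Theta^{-1}(\tilde y)$, so that $\zeta(0)=y(0)$. We argue up to the first time at which $\zeta$ leaves $B$. Until then $y$ lies in $\Omega$, at distance at least $1/2$ from its boundary.

If $|w|=1/R$, then \eqref{scaled} gives $|w|'\le C-\alpha^2R<0$. If $|\Delta w|=|\Delta y|/R>0$, it gives
\[
(|\Delta w|-|\Delta y|/R)'\le(C-\alpha^2R)|\Delta y|<0 .
\]
The set therefore remains settled. Next, $\tilde y'=\bar F(\tilde y)+e$, where
\[
e=[F_R(y-w)-F_R(y)]+[\bar F(y)-\bar F(\tilde y)]-DG(y)F_R(y-w).
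\]
By \eqref{G}, $|e|+|\partial_ye|\le CL^{-5}$ and $|\partial_we|\le C$. On a settled set this gives $|\Delta e|\le CL^{-5}|\Delta y|$. Also $|\Delta y|\le2|\Delta\tilde y|\le C\kappa\Lambda|\Delta\zeta|$. In stage $j$,
\[
\zeta'=|\nu_j|^{-1}E(\zeta)+(D\Theta(\zeta))^{-1}e .
\]
Since $s_*(\kappa\Lambda)^2L^{-5}\le\Lambda^{-3}$, estimate \eqref{E} and Gronwall's lemma yield
\[
|\zeta(s)-y(0)|\le C\Lambda^{-3},\qquad|\Delta\zeta(s)-\Delta y(0)|\le C\Lambda^{-3}|\Delta y(0)| .
\]
In particular $\zeta$ never leaves $B$. Finally, $y^+=S_\phi(\zeta(s_*))+G(s_*,y^+)$, and the first two derivatives of $S_\phi$ are bounded by $C\Lambda$. This proves \eqref{shear} with $C\Lambda^{-2}$ in place of $1/\Lambda$.
\end{proof}

The model is invariant under rotations and reflections, so Lemma~\ref{lem:shear} applies in any orthonormal frame.

\subsection{Stirring}
Let $\lambda\ge4\pi$ be an absolute constant, fixed in the next lemma. Let $n$ be a large integer, and put
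\[
a=1/n,\qquad\ell=\pi a/\lambda,\qquad\phi_\theta(r)=a\sin(\lambda r/a+\theta).
\]
We require $\Lambda\ge n^5$. Then $\|\phi_\theta\|_{C^4}\le\Lambda$ and $1/\Lambda\le\min\{\ell/2,\lambda^{-2}\}$. A \emph{stirring step} applies Lemma~\ref{lem:shear} with $\phi_\theta$, returning the agents to their starting points, and then exchanges the names of the coordinate axes. Up to the errors in \eqref{shear}, it acts by
\begin{equation}\label{stir}
y\mapsto(y_2+\phi_\theta(y_1),\,y_1).
\end{equation}
Each step increases $|y|$ by at most $2a$. A settled subset of $\{|y|\le1\}$ thus stays settled and within $\{|y|\le3\}$ for $n$ steps. We use the norm $\|\xi\|=\max\{|\xi_1|,\lambda^{-1/2}|\xi_2|\}$ and the exponent $q=1/32$.

\begin{lem}\label{lem:stir}
Let $\lambda$ be large enough, and let $\theta$ be uniform on $[0,2\pi]$. For two distinct states of a settled subset of $\{|y|\le3\}$, a stirring step always gives $\|\Delta y^+\|\ge\lambda^{-2}\|\Delta y\|$. If $|\Delta y_1|\le\ell$, then also
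\[
\Ex_\theta\|\Delta y^+\|^{-q}\le\tfrac12\|\Delta y\|^{-q}.
\]
\end{lem}
\begin{proof}
The inverse of \eqref{stir} is $(1+\lambda)$-Lipschitz, so \eqref{shear} gives $|\Delta y^+|\ge|\Delta y|/(2\lambda)$. As $\|\xi\|\le|\xi|\le\sqrt{2\lambda}\,\|\xi\|$, the first claim follows.

Up to an error of at most $|\Delta y|/\Lambda\le\|\Delta y\|$, the coordinate $\Delta y_1^+$ equals $A_0+A_1\cos(\theta+\theta_0)$. Here $A_0=\Delta y_2$, $A_1=2a\sin(\lambda\Delta y_1/(2a))$, and $\theta_0$ does not depend on $\theta$. If $|\Delta y_1|\le\ell$, then $|A_1|\ge\frac2\pi\lambda|\Delta y_1|$, and hence
\[
A_*:=\max\{|A_0|,|A_1|\}\ge\lambda^{1/2}\|\Delta y\| .
\]
For $\eta<\frac12$, the event $|A_0+A_1\cos(\theta+\theta_0)|\le\eta A_*$ is empty if $|A_0|>2|A_1|$. Otherwise it confines the cosine to an interval of length $4\eta$. Its probability is therefore at most $C\sqrt\eta$, with $C$ absolute. Taking $\eta=2\lambda^{-1/4}$, we get $\|\Delta y^+\|\ge\lambda^{1/4}\|\Delta y\|$ except with probability $C\lambda^{-1/8}$. The expectation is thus at most $(\lambda^{-q/4}+C\lambda^{2q-1/8})\|\Delta y\|^{-q}$, and the factor tends to zero as $\lambda\to\infty$.
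\end{proof}

\subsection{Holding}
In the last maneuver, half of the agents rest at $LRe_1$ and the other half at $-LRe_1$. The origin is then a saddle.

\begin{lem}\label{lem:hold}
Consider a trajectory with $|y|\le9$ and $|w|\le1/R$ at the start $s=0$ of this maneuver.
\begin{enumerate}
\item[(a)] Each of the inequalities $y_2\ge\frac12$ and $y_2\le-\frac12$, once satisfied, holds forever.
\item[(b)] If $y_2(s_1)=0$, then $|y-w|\le11$ on $[0,s_1]$ and $\int_0^{s_1}|y-w|^2\dd s\le CL^2$, with $C$ independent of $s_1$.
\end{enumerate}
\end{lem}
\begin{proof}
The velocity $v$ stays bounded, so $|w|\le C/R<\frac14$. Since $g\ge0$ and the agents lie on the first axis, the second component of $F_R(\xi)$ vanishes or has the sign of $\xi_2$. This proves (a).

In (b) we thus have $|y_2|<\frac12$ on $[0,s_1]$. By symmetry $F_R(0)=0$. Assumption (C) and the formula for $K_\infty*\nu_3$ give
\[
F_R(\xi)=L^{-2}\big[(-\xi_1,\xi_2)+O(|\xi|/L)\big],\qquad|\xi|\le11 .
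\]
Hence $y_1y_1'<0$ when $|y_1|=9$, and $|y_1|\le9$ throughout. So the function $\mathcal L=y_2^2-y_1^2-|w|^2$ is bounded on $[0,s_1]$. By \eqref{scaled},
\[
\mathcal L'\ge L^{-2}(|y|^2-C|w|^2)+2\alpha^2R^2|w|^2\ge L^{-2}(|y|^2+|w|^2).
\]
Integration proves (b).
\end{proof}

\section{Gathering the Microscopic Crowd}\label{sec:gather}
We now prove parts (b) and (c) of Theorem~\ref{thm:gap}. We may assume that $N$ is large, since the probability bound is otherwise empty. Both strategies consist of a preparation on $[0,t_0]$, the retreat, $n$ stirring steps, one further shear, and holding for the time $T$. It suffices to achieve
\begin{equation}\label{goal}
y_2=0\quad\text{for every individual at the end of the holding maneuver.}
\end{equation}
Indeed, holding starts with $|y|\le9$ and $|w|\le1/R$, at a time at most $CLR+(n+1)R^3\le R^4$. By \eqref{apriori}, the running cost until then has integral at most $CR^{20}$. During holding $u=0$. By Lemma~\ref{lem:hold}(b), the running cost is then at most $CR^2N^{-1}\sum_i|x_i|^2$, and its integral is at most $CR^6L^2$. Restricting the control to $[0,T]$, we obtain
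\begin{equation}\label{cost}
T\,J_N^*(T)\le CR^{20},\qquad R=\Lambda^{288}.
\end{equation}
The exceptional events below do not depend on $T$.

\subsection{The Polylogarithmic Strategy}
\begin{proof}[Proof of Theorem~\ref{thm:gap}(c)]
Put $n=\lceil(k+2)\log_2N\rceil$ and $\Lambda=n^5$. Fix a sample in the event of Lemma~\ref{lem:address}, and let the agents retreat from time $t_0$ on. The flow from $t_0$ to $t_1$ is bi-Lipschitz with fixed constants. Hence there are segments
\[
I_i=\{(\bar x_i+re_1,\bar v_i):0\le r\le cN^{-8k}\},\qquad i=1,\dots,N,
\]
such that every choice of one point from each segment can be realized as the state of the crowd at time $t_1$. We first fix the motion of the agents after $t_0$ and follow the whole segments. The points are chosen at the end.

For two points of $I_i$ we have $\Sigma(t_1)=|\Delta Y(t_1)|$. By Lemma~\ref{lem:retreat}, the image of $I_i$ at time $t_2$ is a settled arc in $\{|y|\le1\}$. Its diameter in $y$ is less than $\ell$, and its endpoints satisfy $\|\Delta y\|\ge cN^{-8k}/R$.

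Call the oscillations of $y_1$ and $y_2$ on an arc its \emph{width} and \emph{height}. Call an arc \emph{stretched} if it has a subarc of width $\ell$ and height at most $2\ell$. We need two facts.
\begin{enumerate}
\item[(i)] If a stirring step maps an arc of width at most $\ell$ to an arc of width at least $\ell$, then the image is stretched. Indeed, by \eqref{stir} its height is at most $\ell+2/\Lambda\le2\ell$.
\item[(ii)] A stretched arc stays stretched. The length $\ell$ is half a period of $\phi_\theta$, so $\phi_\theta(y_1)$ oscillates by at least $a$ on the subarc from the definition. The image of this subarc has width at least $a-2\ell-2/\Lambda\ge\ell$, and (i) applies.
\end{enumerate}

Choose the $n$ phases independently and uniformly. If the $i$-th arc is not stretched after $n$ steps, then by (i) and (ii) its width has always been less than $\ell$. On this event, the second estimate of Lemma~\ref{lem:stir} applies to its endpoints at every step. As $\|\Delta y\|\le6$ throughout, successive conditioning and Markov's inequality bound the probability of this event by
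\[
C\,2^{-n}(RN^{8k})^q\le CR^qN^{-2-3k/4}<1/N .
\]
We can therefore fix phases for which all $N$ arcs are stretched.

Now apply Lemma~\ref{lem:shear} with $\phi(r)=5\sin(2\pi r/\ell)$, ending with the agents in the holding positions. This is allowed because $\|\phi\|_{C^4}\le Cn^4\le\Lambda$. On each arc, $\phi(y_1)$ takes both values $\pm5$, and $|y_2|\le3$. So each image arc contains a point with $y_2\ge1$ and a point with $y_2\le-1$. By Lemma~\ref{lem:hold}(a), these signs persist during holding. The intermediate value theorem gives a point of $I_i$ whose trajectory ends with $y_2=0$. Lemma~\ref{lem:address} realizes these $N$ points simultaneously. This proves \eqref{goal}, and \eqref{cost} gives the claim.
\end{proof}

\subsection{The Polynomial Strategy}
Without (S), we use the stirring to separate the individuals and address them with the last shear.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
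Put $n=N$ and $\Lambda=N^{273}$. The agents meet at the origin at time $t_0=1$ and retreat. This motion is deterministic. By Proposition~\ref{prop:area}, with probability at least $1-CN^{-2}$ all pairs of individuals satisfy $|\Delta x(t_2)|\ge N^{-2}$. Lemma~\ref{lem:retreat} gives $|\Delta v(t_2)|\le CR^{-2}$. The crowd is then a settled subset of $\{|y|\le1\}$, with $\|\Delta y\|\ge cN^{-2}/R$ for all pairs.

Stir with independent uniform phases. The two parts of Lemma~\ref{lem:stir} together give
\[
\Ex_\theta\|\Delta y^+\|^{-q}\le\tfrac12\|\Delta y\|^{-q}+(\lambda^2/\ell)^q .
\]
After $N$ steps, the expectation of $\|\Delta y\|^{-q}$ is therefore at most $CN^q$ for each pair. Summing over the pairs, we find phases for which all pairs have $|\Delta y|\ge cN^{-1-2/q}=cN^{-65}$.

In a uniformly rotated frame, a given pair has $|\Delta y_1|<N^{-2}|\Delta y|$ with probability at most $N^{-2}$. Hence there is a frame in which the coordinates $y_1$ of the individuals are at least $N^{-68}$ apart. Choose functions $0\le\chi_i\le1$ with disjoint supports and $\|\chi_i\|_{C^4}\le CN^{272}$, such that $\chi_i=1$ at the coordinate $y_1$ of the $i$-th individual.

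For $\mathbf c\in[-5,5]^N$, apply Lemma~\ref{lem:shear} with $\phi=\sum_ic_i\chi_i$, ending in the holding positions, and then hold. The final coordinates $y_2$ of the individuals form a continuous map $[-5,5]^N\to\R^N$. By \eqref{shear} and Lemma~\ref{lem:hold}(a), its $i$-th component is positive on the face $c_i=5$ and negative on the face $c_i=-5$. By the Poincar\'e--Miranda theorem, such a map has a zero. This proves \eqref{goal}, and \eqref{cost} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
In the model of \cite{BPRTT}, the convergence of the optimal costs cannot in general be extended beyond polylogarithmic horizons. This remains so for purely repulsive forces of any finite smoothness and for individuals that do not interact. For such individuals, a force satisfying (H) gives a polynomial horizon, and the force $K_0$ shows that more than a polynomial horizon cannot be expected.

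The exponent $p$ from our proofs is very large, so the upper bounds say nothing about the crowd sizes used in simulations. The optimal exponents in Corollary~\ref{cor} remain open. We have not treated nonzero interactions between the individuals, slow agents, or the Morse potentials used in the computations of \cite{BPRTT}.

\begin{thebibliography}{99}
\bibitem{AS} A.~Agrachev and A.~Sarychev. Control in the spaces of ensembles of points. \emph{SIAM J. Control Optim.} 58, 2020.
\bibitem{AP} G.~Albi and L.~Pareschi. Modeling of self-organized systems interacting with a few individuals: from microscopic to macroscopic dynamics. \emph{Appl. Math. Lett.} 26, 2013.
\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BS} P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.
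\bibitem{BJ} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815.
\bibitem{BCG} A.~Blumenthal, M.~Coti~Zelati and R.~S. Gvalani. Exponential mixing for random dynamical systems and an example of Pierrehumbert. \emph{Ann. Probab.} 51, 2023.
\bibitem{BMN} A.~Bressan, M.~Mazzola and K.~T. Nguyen. Approximation of sweeping processes and controllability for a set-valued evolution. \emph{SIAM J. Control Optim.} 57, 2019.
\bibitem{BZ} A.~Bressan and D.~Zhang. Control problems for a class of set valued evolutions. \emph{Set-Valued Var. Anal.} 20, 2012.
\bibitem{BPRTT} M.~Burger, R.~Pinnau, A.~Roth, C.~Totzeck and O.~Tse. Controlling a self-organizing system of individuals guided by a few external agents --- particle description and mean-field limit. arXiv:1610.01325.
\bibitem{BPTT} M.~Burger, R.~Pinnau, C.~Totzeck and O.~Tse. Mean-field optimal control and optimality conditions in the space of probability measures. \emph{SIAM J. Control Optim.} 59, 2021.
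\bibitem{CP} R.~M. Colombo and N.~Pogodaev. On the control of moving sets: positive and negative confinement results. \emph{SIAM J. Control Optim.} 51, 2013.
\bibitem{Do} R.~L. Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.} 13, 1979.
\bibitem{FPR} M.~Fornasier, B.~Piccoli and F.~Rossi. Mean-field sparse optimal control. \emph{Philos. Trans. R. Soc. A} 372, 2014.
\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.} 20, 2014.
\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{HN} D.~Han-Kwan and T.~T. Nguyen. Instabilities in the mean field limit. \emph{J. Stat. Phys.} 162, 2016.
\bibitem{KMP} D.~Kalise, L.~M. Moschen and G.~A. Pavliotis. Mean-field feedback control on $N$-agent swarms: long-time local stabilization guarantees. arXiv:2612.45336.
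\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Mu} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{Pi} R.~T. Pierrehumbert. Tracer microstructure in the large-eddy dominated regime. \emph{Chaos Solitons Fractals} 4, 1994.
\bibitem{RZ} D.~Ruiz-Balet and E.~Zuazua. Neural ODE control for classification, approximation, and transport. \emph{SIAM Rev.} 65, 2023.
\bibitem{SDL} E.~Sartor, F.~D\"orfler and N.~Lanzetti. Sparse optimal control of non-local continuity equations in the Wasserstein space. arXiv:2603.00373.
\bibitem{SOGY} T.~Shinbrot, E.~Ott, C.~Grebogi and J.~A. Yorke. Using chaos to direct trajectories to targets. \emph{Phys. Rev. Lett.} 65, 1990.
\bibitem{vdM} S.~van der Meer. Stochastic cooling and the accumulation of antiprotons. \emph{Rev. Mod. Phys.} 57, 1985.
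\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}
\end{document}
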